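\documentclass[12pt]{report}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{result}{Result}

\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\spam}{\varepsilon_{\mathrm{SPAM}}}

\title{Ansatz-Free and SPAM-Robust Lindbladian Learning from Complementary Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lindbladian specifies both the coherent dynamics and the Markovian noise of a quantum device. Sinha showed that an $M$-sparse Lindbladian of unknown support can be learned efficiently, and that its gauge-independent components remain learnable under constant state preparation and measurement (SPAM) error. We give one short proof of both theorems. Preparing in a random stabilizer basis and measuring in a complementary one gives, for all off-diagonal Chi matrix entries at once, unbiased estimates of modulus at most $2$. Random CNOT and Pauli gates then reduce the effect of SPAM error to one measurable scale factor and a gauge transformation. Both problems are solved to accuracy $\epsilon$ in evolution time $\cO(M^2\log(M/\epsilon)/\epsilon^3)$, with no ancillas and with polynomial classical postprocessing.
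\end{abstract}

\tableofcontents

\chapter{Introduction}

Calibrating a quantum device requires a model of its dynamics, and one rarely knows in advance which terms the model should contain. For closed systems, ansatz-free Hamiltonian learning finds these terms from data \cite{hu}. For open systems the unknown object is a Lindbladian, and the ansatz-free problem was taken up in \cite{ivashkov,romanov,sinha}.

Sinha \cite{sinha} proves two main theorems about $M$-sparse Lindbladians on $n$ qubits. With ideal preparation and measurement, Bell sampling learns every coefficient to accuracy $\epsilon$ in evolution time $\cO(M^4\log M/\epsilon^4)$, with polynomial postprocessing. With unknown SPAM error of constant size, a second protocol learns the gauge-independent components in time $\cO(M^{13}n\log^2M/\epsilon^8)$, with exponential postprocessing.

The noiseless problem has since been solved without ancillas. Zhou and Gong \cite{zhougong} use product measurements and treat the Hamiltonian and the dissipator separately. Chen and Yu \cite{chenyu} reach the nearly optimal time $\widetilde\cO(\Lambda/\epsilon^2)$ for any generator of strength $\Lambda$. Theirs is the simplest proof we know and the closest to ours. It expresses the coefficients through witnesses on the Choi state, estimates the witnesses by process shadows, bounds their variance using third moments of stabilizer states, and applies median-of-means and Chebyshev interpolation. The interpolation can be dropped if one accepts a weaker bound, but the variance analysis is the core of the argument. Our first question is whether there is an estimator that needs no such analysis.

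For the SPAM-robust theorem we know of no proof other than the original. It has separate algorithms for three kinds of coefficients, and it uses first- and second-order estimates for repeatedly twirled evolution together with a restricted isometry theorem for Hadamard matrices. The robustness result of \cite{zhougong} assumes calibrated errors, while \cite{fst,xlc} study a different model in which only single-qubit gates are trusted. Our second question is whether SPAM robustness follows directly from a noiseless algorithm.

We answer both questions affirmatively. We construct a bounded estimator, analyzed by counting Pauli operators, that learns the Chi matrix of an arbitrary channel. Running it once proves the noiseless theorem, and running it twice proves the SPAM-robust theorem.

Several ingredients are borrowed. The support search is that of \cite{chenyu,zhougong}. Lemma~\ref{lem:inversion} is a standard change of basis, used for learning in \cite{zhougong,xlc}. Zhou and Gong already split a Pauli label between a prepared and a measured basis and reweight the outcome. They do so with product bases, for Hamiltonian terms, and must control a dissipative bias. Morris and Daki\'c \cite{morris} obtain bounded estimators of density matrix entries from mutually unbiased bases, and selective estimation of Chi matrix entries goes back to \cite{bpp}. Symmetrizing noise and dividing it out is the method of randomized benchmarking \cite{emerson,kimmel}, robust shadows \cite{robust} and twirled readout \cite{trex}. The gauge transformation and the example in Section~\ref{sec:gauge} are Sinha's. Our contribution is the exact bounded estimator of Section~\ref{sec:off} and the reduction of both theorems to it.

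Chapter~\ref{ch:open} collects three facts about channels and Lindbladians. Chapter~\ref{ch:noiseless} treats the noiseless problem and Chapter~\ref{ch:spam} adds SPAM error. Chapter~\ref{ch:end} discusses limitations. Two routine error estimates are given in Appendix~\ref{ch:app}.

\section{Notation and Conventions}

\subsection{Paulis and Cliffords}

Let $d=2^n$ and $\tau(A)=\operatorname{Tr}(A)/d$. A \emph{label} is a vector $a=(a^x,a^z)\in\mathbb F_2^{2n}$. It names the Hermitian Pauli operator $P_a=\bigotimes_j i^{a^x_ja^z_j}X^{a^x_j}Z^{a^z_j}$. These operators satisfy
\begin{equation}\label{eq:pauli}
\tau(P_aP_b)=\delta_{ab},\qquad \frac1{d^2}\sum_q P_qAP_q=\tau(A)I.
\end{equation}
A label is \emph{$Z$-type} if $a^x=0$ and \emph{$X$-type} if $a^z=0$. We say that labels commute when their Paulis do. Conjugation by a Clifford unitary $C$ acts linearly on labels and preserves commutation. We call $\{C|y\rangle:y\in\mathbb F_2^n\}$ a \emph{stabilizer basis}.

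\begin{fact}[Witt's theorem \cite{artin} and stabilizer algorithms \cite{ag,ks}]\label{fact:clifford}
The Clifford group acts transitively on nonzero labels, on ordered anticommuting pairs of labels, and on ordered commuting pairs of distinct nonzero labels. In time $\mathrm{poly}(n)$ one can sample a uniform Clifford, find a circuit for it, and conjugate a Pauli by it, sign included.
\end{fact}

\subsection{Norms and Accuracy}

The diamond norm is submultiplicative, equals $1$ on channels and on the maps $\rho\mapsto P_a\rho P_b$, and satisfies $\|\Phi(A)\|_1\le\|\Phi\|_\diamond\|A\|_1$.

We take $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. ``With high probability'' means with probability at least $1-\delta$ for an arbitrary fixed $\delta$. An algorithm returns a matrix as a list of entries, and unlisted entries are zero.

\chapter{Channels and Lindbladians}\label{ch:open}

\section{Chi Matrices and Pauli Transfer Matrices}

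The \emph{Chi matrix} $\chi(\Phi)$ and the \emph{Pauli transfer matrix} $R(\Phi)$ of a superoperator are defined by
\[
\Phi(\rho)=\sum_{a,b}\chi_{ab}(\Phi)P_a\rho P_b,\qquad R_{rq}(\Phi)=\tau(P_r\Phi(P_q)).
\]
If $\Phi$ is a channel with Kraus operators $K_j=\sum_ak_{ja}P_a$, then $\chi_{ab}(\Phi)=\sum_jk_{ja}\overline{k_{jb}}$. The Chi matrix of a channel is therefore positive semidefinite, with trace $\tau(\sum_jK_j^\dagger K_j)=1$.

Define phases $\omega_{ab}(q)\in\{\pm1,\pm i\}$ by $P_bP_qP_a=\omega_{ab}(q)P_{q+a+b}$.

\begin{lemma}[Inversion]\label{lem:inversion}
For every superoperator $\Phi$,
\[
\chi_{ab}(\Phi)=\frac1{d^2}\sum_{q+r=a+b}\omega_{ab}(q)R_{rq}(\Phi).
\]
In particular, $|\chi_{ab}(\Phi)|\le\|\Phi\|_\diamond$.
\end{lemma}

\begin{proof}
The right side is $d^{-2}\sum_q\tau(P_bP_qP_a\Phi(P_q))$. For $\Phi(\rho)=P_u\rho P_v$, equation \eqref{eq:pauli} turns this into $\tau(P_aP_u)\tau(P_bP_v)=\delta_{au}\delta_{bv}$. The identity follows by linearity. The bound holds because $|R_{rq}(\Phi)|\le\|\Phi(P_q)\|_1/d\le\|\Phi\|_\diamond$.
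\end{proof}

\section{Lindbladians}

A Lindbladian is a superoperator $\cL$ such that $e^{t\cL}$ is a channel for all $t\ge0$. It preserves Hermiticity and has traceless outputs. We abbreviate $\chi(\cL)$ to $\chi$.

\begin{lemma}[Short-Time Evolution]\label{lem:taylor}
If $\|\cL\|_\diamond\le\Lambda$, then $\|e^{t\cL}-\cI-t\cL\|_\diamond\le t^2\Lambda^2/2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The difference equals $\int_0^t(t-u)e^{u\cL}\cL^2\,du$, and $e^{u\cL}$ is a channel.
\end{proof}

By \cite{gks}, every Lindbladian has the form
\begin{equation}\label{eq:gksl}
\cL(\rho)=-i\sum_{a\in S}h_a[P_a,\rho]+\sum_{a,b\in S}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big),
\end{equation}
where $S$ is a set of nonzero labels, the $h_a$ are real, and $\gamma\succeq0$. Comparing coefficients gives $\gamma_{ab}=\chi_{ab}$, $h_a=-\operatorname{Im}\chi_{a0}$ and $\sum_a\gamma_{aa}=-\chi_{00}$.

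We call $\cL$ \emph{$M$-sparse} if one can take $|S|\le M$ and if $|\chi_{ab}|\le1$ for all $a,b$. This normalization is the one in \cite{sinha}. Sparsity is defined there by confining $\chi$ to $M$ rows and the corresponding columns, which implies $|S|\le M$.

\begin{lemma}[Norm Bound]\label{lem:norm}
An $M$-sparse Lindbladian satisfies $\|\cL\|_\diamond\le4M$.
\end{lemma}

\begin{proof}
By \eqref{eq:gksl}, $\|\cL\|_\diamond\le2\sum|h_a|+2\sum|\gamma_{ab}|$. The first sum is at most $M$. So is the second, because $|\gamma_{ab}|\le(\gamma_{aa}+\gamma_{bb})/2$ and $\sum_a\gamma_{aa}\le1$.
\end{proof}

The ansatz-free algorithms use sparsity only through this bound.

\chapter{Noiseless Learning}\label{ch:noiseless}

We first assume that preparation and measurement are perfect.

\begin{problem}
An $M$-sparse Lindbladian $\cL$ of unknown support is accessible through the channels $e^{t\cL}$. How much total evolution time suffices to estimate every entry of $\chi$ to accuracy $\epsilon$ with efficient postprocessing?
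\end{problem}

\begin{result}[Noiseless Learning]
Evolution time $\widetilde\cO(M^2/\epsilon^3)$ suffices, without ancillas.
\end{result}

We will learn the Chi matrix $\xi=\chi(\cF)$ of an arbitrary channel $\cF$, and set $\cF=e^{t\cL}$ at the end. All our experiments have the same form.

\begin{definition}[Probe]
Let $B,B'$ be stabilizer bases. A $(B,B')$-probe of $\cF$ prepares a uniformly random $|\psi\rangle\in B$, applies $\cF$, and measures in $B'$. It records $|\psi\rangle$ and the outcome $|\phi\rangle$.
\end{definition}

\section{Finding the Support}

The diagonal of $\xi$ is a probability distribution, and $|\xi_{ab}|^2\le\xi_{aa}\xi_{bb}$. A large entry therefore has a likely row label and a likely column label. Following \cite{chenyu,zhougong}, we sample the two halves of such labels separately.

\begin{lemma}[Flip Patterns]\label{lem:flip}
Let $a$ be a random label with probabilities $\xi_{aa}$. In a probe with $B=B'$ the computational basis, the sum of the input and output strings is distributed as $a^x$. With $B=B'$ the Hadamard basis, it is distributed as $a^z$.
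\end{lemma}

\begin{proof}
We have $P_a|y\rangle=\zeta_a(-1)^{a^z\cdot y}|y+a^x\rangle$ for a phase $\zeta_a$ independent of $y$. The probability that the sum equals $x$ is thus
\[
\sum_{a^x=b^x=x}\xi_{ab}\,\zeta_a\overline{\zeta_b}\;\mathbb E_y(-1)^{(a^z+b^z)\cdot y}=\sum_{a^x=x}\xi_{aa}.
\]
In the Hadamard basis the roles of $X$ and $Z$ are exchanged.
\end{proof}

Pairing every observed $x$ with every observed $z$ gives a list of candidate labels. Most candidates are spurious. This costs only a logarithmic factor, because we will estimate all entries from the same probes.

\section{Estimating the Coefficients}

Suppose that $P_q$ is diagonal in $B$ and $P_r$ is diagonal in $B'$. A probe then determines the sign $\sigma_{rq}=\langle\psi|P_q|\psi\rangle\langle\phi|P_r|\phi\rangle\in\{\pm1\}$, and
\begin{equation}\label{eq:sign}
\mathbb E\,\sigma_{rq}=\frac1d\sum_{\psi\in B}\langle\psi|P_q|\psi\rangle\operatorname{Tr}\big(P_r\cF(|\psi\rangle\langle\psi|)\big)=R_{rq}(\cF).
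\end{equation}

\subsection{Diagonal Entries}

In a \emph{diagonal probe}, we draw a uniform label $q$ and let $B=B'$ be a product Pauli eigenbasis of $P_q$. For every $a$, set
\begin{equation}\label{eq:diag}
W_{aa}=\omega_{aa}(q)\,\sigma_{qq}.
\end{equation}
Then $|W_{aa}|=1$, and $\mathbb E\,W_{aa}=\xi_{aa}$ by \eqref{eq:sign} and Lemma~\ref{lem:inversion}.

\subsection{Off-Diagonal Entries}\label{sec:off}

For $a\ne b$, Lemma~\ref{lem:inversion} calls for a random splitting $a+b=q+r$. A pair of complementary bases provides one for all values of $a+b$ simultaneously.

In a \emph{complementary probe}, we draw a uniform Clifford $C$ and take
\[
B=\{C|y\rangle\},\qquad B'=\{CH^{\otimes n}|y\rangle\},
\]
where $H$ is the Hadamard gate. Let $U$ and $U'$ be the images of the $Z$-type and $X$-type labels under $P\mapsto CPC^\dagger$. Paulis with labels in $U$ are diagonal in $B$, those with labels in $U'$ are diagonal in $B'$, and $\mathbb F_2^{2n}=U\oplus U'$. So each label splits uniquely as $q+r$ with $q\in U$ and $r\in U'$. The next lemma shows that no splitting is much rarer than it would be under the uniform distribution.

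\begin{lemma}[Splitting Probabilities]\label{lem:split}
For $q\ne r$, the probability $p_{qr}=\Pr[q\in U,\ r\in U']$ is given by
\[
\frac1{p_{qr}}=
\begin{cases}
d+1&\text{if $q=0$ or $r=0$,}\\
(d+1)d&\text{if $q$ and $r$ anticommute,}\\
(d+1)(d+2)&\text{otherwise.}
\end{cases}
\]
In every case, $d^2p_{qr}\ge1/2$.
\end{lemma}

\begin{proof}
Let $q',r'$ be the labels of $C^\dagger P_qC$ and $C^\dagger P_rC$. The event is that $q'$ is $Z$-type and $r'$ is $X$-type. By Fact~\ref{fact:clifford}, a nonzero label is sent to a uniform nonzero label, which has a prescribed type with probability $(d-1)/(d^2-1)=1/(d+1)$. This settles the first case.

In the other cases, condition on a nonzero $Z$-type value of $q'$. Half of all labels, and half of the $X$-type labels, commute with $q'$. Apply Fact~\ref{fact:clifford} again. In the anticommuting case, $r'$ is uniform over $d^2/2$ labels, of which $d/2$ are $X$-type. In the commuting case, $0$ and $q'$ are excluded, so $r'$ is uniform over $d^2/2-2$ labels, of which $d/2-1$ are $X$-type. The two ratios are $1/d$ and $1/(d+2)$.

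The last claim follows because the third case occurs only when $d\ge4$.
\end{proof}

For every $a\ne b$, write $a+b=q+r$ with $q\in U$ and $r\in U'$, and set
\begin{equation}\label{eq:off}
W_{ab}=\frac{\omega_{ab}(q)\,\sigma_{rq}}{d^2p_{qr}}.
\end{equation}

\begin{lemma}[Bounded Estimator]\label{lem:est}
For all $a,b$, we have $|W_{ab}|\le2$ and $\mathbb E\,W_{ab}=\xi_{ab}$.
\end{lemma}

\begin{proof}
The case $a=b$ was shown above. For $a\ne b$ we have $q\ne r$, and the bound is Lemma~\ref{lem:split}. Applying \eqref{eq:sign} for each fixed $C$ and then averaging over $C$ gives
\[
\mathbb E\,W_{ab}=\sum_{q+r=a+b}p_{qr}\,\frac{\omega_{ab}(q)R_{rq}(\cF)}{d^2p_{qr}},
\]
which equals $\xi_{ab}$ by Lemma~\ref{lem:inversion}.
\end{proof}

\section{The Complete Noiseless Algorithm}

\begin{algorithm}[H]
\caption{Chi Matrix Learning}\label{alg:channel}
\begin{algorithmic}[1]
\REQUIRE Probes of a channel $\cF$, a sample size $N$
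\STATE Collect $N$ flip patterns $x$ in the computational basis and $N$ flip patterns $z$ in the Hadamard basis
\STATE Let $A$ contain all labels $(x,z)$ formed from these two lists, and put $E=A\times A$
\STATE Perform $N$ further independent rounds, each with one diagonal and one complementary probe
\STATE For $(a,b)\in E$, let $\hat\xi_{ab}$ be the average of $W_{ab}$ over the rounds
\ENSURE The matrix $\hat\xi$, which is zero outside $E$
\end{algorithmic}
\end{algorithm}

Hoeffding's inequality and a union bound give the following guarantee. The calculation is in Appendix~\ref{ch:app}.

\begin{proposition}[Complexity of Chi Matrix Learning]\label{prop:channel}
Let $0<\eta\le1/2$. For a suitable $N=\cO(\eta^{-2}\log\frac1{\eta\delta})$, Algorithm~\ref{alg:channel} achieves $\max_{a,b}|\hat\xi_{ab}-\xi_{ab}|\le\eta$ with probability at least $1-\delta$. It uses $4N$ probes and classical time $\mathrm{poly}(n,N)$.

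If a set $E$ is supplied in place of steps 1 and 2, then $N=\cO(\eta^{-2}\log(|E|/\delta))$ gives the same guarantee on $E$.
\end{proposition}

\begin{theorem}[Noiseless Learning]\label{thm:noiseless}
The Chi matrix of an $M$-sparse Lindbladian of unknown support can be learned to entrywise accuracy $\epsilon$, with high probability, in total evolution time
\[
T=\cO\!\left(\frac{M^2\log(M/\epsilon)}{\epsilon^3}\right).
\]
No ancillas are used, and the classical time is $\mathrm{poly}(n,M,1/\epsilon)$.
\end{theorem}

\begin{proof}
Put $\Lambda=4M$, $t=\epsilon/\Lambda^2$ and $\eta=\epsilon t/2$. Run Algorithm~\ref{alg:channel} on $e^{t\cL}$ and output $\hat\chi_{ab}=(\hat\xi_{ab}-\delta_{a0}\delta_{b0})/t$. By Lemmas~\ref{lem:inversion}--\ref{lem:norm} and Proposition~\ref{prop:channel}, each entry has error at most $\eta/t+t\Lambda^2/2=\epsilon$. The evolution time is $4Nt$, and $t/\eta^2=4\Lambda^2/\epsilon^3$.
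\end{proof}

Since $\ln(M/\epsilon)\le\ln M+1/\epsilon$, this implies the bound $\cO(M^4\log M/\epsilon^4)$ of \cite{sinha}.

\chapter{Learning under SPAM Error}\label{ch:spam}

We now turn to the noisy model of \cite{sinha}. An experiment acts on the $n$ system qubits. It consists of a preparation, a sequence of ideal unitaries and evolutions under $\cL$, and a measurement.

\begin{definition}[SPAM Error]
A fixed unknown channel $\cE_{\mathrm{prep}}$ follows every preparation, and a fixed unknown channel $\cE_{\mathrm{meas}}$ precedes every measurement. They satisfy
\[
\|\cE_{\mathrm{prep}}-\cI\|_\diamond+\|\cE_{\mathrm{meas}}-\cI\|_\diamond\le\spam.
\]
\end{definition}

As in \cite{sinha}, the threshold is bounded away from one. We write $\spam\le1-c$ for a given constant $c\in(0,1]$.

\begin{problem}
Which components of $\chi$ can be estimated to arbitrary accuracy in this model, and at what cost?
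\end{problem}

\begin{result}[SPAM-Robust Learning]
The gauge-independent components, defined below, can be learned in evolution time $\widetilde\cO(M^2/\epsilon^3)$ with polynomial postprocessing. Each remaining component is unlearnable for some Lindbladian.
\end{result}

\section{The Depolarizing Gauge}\label{sec:gauge}

\begin{definition}[Gauge-Independent Components \cite{sinha}]
The gauge-independent components of $\chi$ are the diagonal entries, the numbers $\operatorname{Re}\chi_{ab}$ for anticommuting $a,b$, and the numbers $\operatorname{Im}\chi_{ab}$ for commuting $a,b$. They include all Hamiltonian coefficients.
\end{definition}

Let $\cD_\lambda(\rho)=\lambda\rho+(1-\lambda)\tau(\rho)I$. These maps commute with unitary channels, satisfy $\cD_\lambda\cD_\mu=\cD_{\lambda\mu}$, and are channels for $0\le\lambda\le1$. For $0<\alpha\le1$, put $\cL_\alpha=\cD_\alpha^{-1}\cL\cD_\alpha$.

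\begin{lemma}[Gauge Transformation]\label{lem:gauge}
We have
\[
\chi_{ab}(\cL_\alpha)=\chi_{ab}+\frac{1-\alpha}{\alpha d^2}\,\tau\big(P_bP_a\cL(I)\big).
\]
Hence $\cL_\alpha$ and $\cL$ have the same gauge-independent components.
\end{lemma}

\begin{proof}
The outputs of $\cL$ are traceless, so $\cL_\alpha(\rho)=\cL(\rho)+\frac{1-\alpha}\alpha\tau(\rho)\cL(I)$. When Lemma~\ref{lem:inversion} is applied to the second term, only $q=0$ contributes, which gives the formula. Since $\cL(I)$ is Hermitian and traceless, the correction is zero for $a=b$, real for commuting $a,b$, and imaginary for anticommuting $a,b$.
\end{proof}

For completeness we recall why the other components must be excluded. The learning theorems do not use this result.

\begin{theorem}[Unlearnability \cite{sinha}]
Let $0<\spam\le1$ and $a\ne b$. There are two Lindbladians, each with admissible SPAM errors, that no experiment distinguishes and whose gauge-dependent components of $\chi_{ab}$ differ by $\spam/(2d^2)$.
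\end{theorem}

\begin{proof}
Let $\alpha=1-\spam/2$, so that $\|\cD_\alpha-\cI\|_\diamond\le\spam$. Take $\cL(\rho)=\tau(\rho)(I+\alpha P_{a+b})-\rho$. Then $\cL_\alpha(\rho)=\tau(\rho)(I+P_{a+b})-\rho$. Each is a channel minus the identity, and hence a Lindbladian. Since $e^{t\cL}\cD_\alpha=\cD_\alpha e^{t\cL_\alpha}$, we can move $\cD_\alpha$ from the start of any experiment to its end. Thus $\cL$ with preparation error $\cD_\alpha$ has the same statistics as $\cL_\alpha$ with measurement error $\cD_\alpha$. Lemma~\ref{lem:gauge} gives the difference between the entries.
\end{proof}

\section{Reduction to the Noiseless Problem}

Randomizing the two ends of an experiment makes both errors depolarizing. We can then regard the errors as part of the channel being learned.

\begin{lemma}[Symmetrizing SPAM Error]\label{lem:twirl}
There are $\alpha,\beta\in(0,1]$ with $\alpha\beta\ge c$, depending only on the error channels, such that any ideal probe of
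\[
\cF_t=\cD_\beta\,e^{t\cL}\,\cD_\alpha
\]
can be simulated exactly by one noisy experiment with evolution time $t$. The experiment uses only the preparation of $|0^n\rangle$, Clifford gates, and a computational basis measurement.
\end{lemma}

\begin{proof}
Because $\cD_\lambda$ commutes with Cliffords, it suffices to prepare $\cD_\alpha(|0^n\rangle\langle0^n|)$ and to realize $\cD_\beta$ followed by a computational basis measurement. On basis strings, $\cD_\lambda$ makes an error with probability $e=(1-\lambda)(1-1/d)$, and an error replaces the string by a uniformly random different one. We reproduce this behavior at each end. Below, $G$ is a uniform invertible $n\times n$ matrix over $\mathbb F_2$ and $u$ is a uniform string, drawn afresh at each use.

\emph{Preparation.} After the noisy preparation of $|0^n\rangle$, apply a uniform $Z$-type Pauli. This leaves a mixture of basis states. Then apply the CNOT circuit $|y\rangle\mapsto|Gy\rangle$, which fixes $0^n$ and sends every other string to a uniform nonzero string. The result is $\cD_\alpha(|0^n\rangle\langle0^n|)$ for some $\alpha$.

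\emph{Measurement.} Apply a uniform $Z$-type Pauli, so that we may treat the state as a basis state $|y\rangle$ drawn with the ideal outcome probabilities. Apply $|y\rangle\mapsto|Gy+u\rangle$, obtain the noisy outcome $w$, and report $G^{-1}(w+u)$. The string $Gy+u$ is uniform and independent of $(y,G)$. Hence the readout error $v=w+Gy+u$ is independent of $(y,G)$, with a distribution determined by $\cE_{\mathrm{meas}}$. The report is $y+G^{-1}v$, which equals $y$ if $v=0$ and is a uniform different string otherwise. This is the action of $\cD_\beta$ for some $\beta$.

At either end, $e$ is the average probability that the error channel $\cE$ changes a basis string, so $e\le\frac12\|\cE-\cI\|_\diamond$. Also $0\le1-\lambda\le2e$. Therefore $(1-\alpha)+(1-\beta)\le\spam$, and $\alpha\beta\ge\alpha+\beta-1\ge c$.
\end{proof}

Put $\kappa=\alpha\beta$. Then $\cF_0=\cD_\kappa$ and $\cD_\beta\cL\cD_\alpha=\cD_\kappa\cL_\alpha=\kappa\cL_\alpha$. By \eqref{eq:pauli} and Lemma~\ref{lem:taylor}, if $\|\cL\|_\diamond\le\Lambda$ then
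\begin{equation}\label{eq:reduction}
\chi_{00}(\cF_0)=\kappa+\frac{1-\kappa}{d^2},\qquad
\left\|\frac{\cF_t-\cF_0}t-\kappa\cL_\alpha\right\|_\diamond\le\frac{t\Lambda^2}2.
\end{equation}
So a difference quotient reveals $\kappa\cL_\alpha$, and the channel at time zero reveals $\kappa$.

\section{The Complete SPAM-Robust Algorithm}

\begin{algorithm}[H]
\caption{SPAM-Robust Learning}\label{alg:spam}
\begin{algorithmic}[1]
\REQUIRE Noisy access to $e^{t\cL}$, parameters $\Lambda,c,\epsilon,\delta$
\STATE Put $t=c\epsilon/(4\Lambda^2)$ and $\eta=c\epsilon t/16$
\STATE Using Lemma~\ref{lem:twirl}, run Algorithm~\ref{alg:channel} on $\cF_0$ and on $\cF_t$, each with accuracy $\eta$ and failure probability $\delta/2$, to get $\hat\xi^{(0)}$ and $\hat\xi^{(t)}$
\STATE Put $\hat\kappa=(d^2\hat\xi^{(0)}_{00}-1)/(d^2-1)$, and declare failure if $\hat\kappa<c/2$
\ENSURE $\hat\chi=(\hat\xi^{(t)}-\hat\xi^{(0)})/(\hat\kappa t)$
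\end{algorithmic}
\end{algorithm}

Propagating the errors through \eqref{eq:reduction}, as we do in Appendix~\ref{ch:app}, gives the following.

\begin{proposition}[Complexity of SPAM-Robust Learning]\label{prop:spam}
Suppose that $\|\cL\|_\diamond\le\Lambda$ and $\epsilon\le\Lambda$. With probability at least $1-\delta$, Algorithm~\ref{alg:spam} achieves $\max_{a,b}|\hat\chi_{ab}-\chi_{ab}(\cL_\alpha)|\le\epsilon$. Its total evolution time is
\[
T=\cO\!\left(\frac{\Lambda^2}{c^3\epsilon^3}\log\frac{\Lambda}{c\epsilon\delta}\right),
\]
and its classical time is polynomial in $n$, $\Lambda/(c\epsilon)$ and $\log(1/\delta)$. If only the entries in a supplied set $E\ni(0,0)$ are wanted, the logarithm can be replaced by $\log(|E|/\delta)$.
\end{proposition}

\begin{theorem}[SPAM-Robust Learning]\label{thm:spam}
Let $\cL$ be an $M$-sparse Lindbladian on $n$ qubits with unknown support, and let $\spam\le1-c$ for a constant $c>0$. With high probability, all gauge-independent components of $\chi$ can be learned to accuracy $\epsilon$ in total evolution time
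\[
T=\cO\!\left(\frac{M^2\log(M/\epsilon)}{\epsilon^3}\right).
\]
No ancillas are used, and the classical time is $\mathrm{poly}(n,M,1/\epsilon)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:spam} with $\Lambda=4M$, and then Lemma~\ref{lem:gauge}.
\end{proof}

This implies the bound $\cO(M^{13}n\log^2M/\epsilon^8)$ of \cite{sinha} and removes the exponential postprocessing.

\begin{remark}[Known Support]\normalfont
For a known set $S$, Sinha obtains evolution time $\cO(M^5n\log^2M/\epsilon^3)$, followed by $\cO(M^5n\log^2M)$ operations on the empirical averages. This variant also follows. By \eqref{eq:gksl}, $\chi$ vanishes outside the $\cO(M^2)$ positions
\[
E=(S\times S)\cup(S'\times\{0\})\cup(\{0\}\times S'),\qquad S'=\{0\}\cup S\cup(S+S).
\]
Supplying this set gives $T=\cO(M^2\log M/\epsilon^3)$, followed by $\cO(M^2)$ arithmetic operations on the averages. If each experiment should update only $\cO(1)$ averages, as in \cite{sinha}, run the algorithm separately on each set $\{(0,0),(a,b)\}$ with failure probability $\delta/|E|$. Then $T=\cO(M^4\log M/\epsilon^3)$.
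\end{remark}

\begin{remark}[Normalization]\normalfont
If one assumes only $|h_a|,|\gamma_{ab}|\le1$, then \eqref{eq:gksl} gives $\Lambda=4M^2$. Theorems~\ref{thm:noiseless} and~\ref{thm:spam} then hold with $M^4$ in place of $M^2$, which is still within the bounds of \cite{sinha}.
\end{remark}

\chapter{Conclusions and Open Questions}\label{ch:end}

Both learning theorems of \cite{sinha} follow from one procedure that estimates the Chi matrix of a channel. The procedure treats Hamiltonian and dissipative terms alike, solves no linear system, and needs only a norm bound on the generator. The argument also shows that little is lost to the gauge. By Lemma~\ref{lem:gauge}, even the gauge-dependent components returned by Algorithm~\ref{alg:spam} have error at most $\epsilon+4^{-n}\Lambda/c$.

The short proof has costs. A single difference quotient gives $\epsilon^{-3}$ scaling, whereas the interpolation in \cite{chenyu} gives $\epsilon^{-2}$ in the noiseless case. The candidate list is not pruned, so the classical time is a polynomial of high degree. Finally, we use random $n$-qubit Cliffords. The model of \cite{sinha} allows them, but they are deeper circuits than the protocols there require. It would be useful to have an equally short ansatz-free argument when only single-qubit gates are trusted, where the gauge freedom is larger \cite{fst,xlc}.

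\begin{thebibliography}{99}

\bibitem{hu} H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia and S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. \emph{PRX Quantum} 6, 040315, 2025.

\bibitem{ivashkov} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu and S. F. Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492, 2026.

\bibitem{romanov} N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu and S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188, 2026.

\bibitem{sinha} S. D. Sinha. Efficient and SPAM-robust ansatz-free Lindbladian learning. Thesis, California Institute of Technology. arXiv:2606.20706, 2026.

\bibitem{zhougong} T. Zhou and W. Gong. Characterizing arbitrary Lindbladian dynamics with a few Pauli measurements. arXiv:2607.23044, 2026.

\bibitem{chenyu} Z. Chen and Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610, 2026.

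\bibitem{fst} S. T. Flammia, S. D. Sinha and Y. Tong. Gauge freedom and efficient algorithms for Lindbladian learning. arXiv:2609.35265, 2026.

\bibitem{xlc} Z. Xu, G. Liu and S. Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561, 2026.

\bibitem{morris} J. Morris and B. Daki\'c. Selective quantum state tomography. arXiv:1909.05880, 2019.

\bibitem{bpp} A. Bendersky, F. Pastawski and J. P. Paz. Selective efficient quantum process tomography. arXiv:0801.0758, 2008.

\bibitem{emerson} J. Emerson, R. Alicki and K. \.Zyczkowski. Scalable noise estimation with random unitary operators. \emph{J. Opt. B} 7, S347, 2005.

\bibitem{kimmel} S. Kimmel, M. P. da Silva, C. A. Ryan, B. R. Johnson and T. Ohki. Robust extraction of tomographic information via randomized benchmarking. arXiv:1306.2348, 2013.

\bibitem{robust} S. Chen, W. Yu, P. Zeng and S. T. Flammia. Robust shadow estimation. \emph{PRX Quantum} 2, 030348, 2021.

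\bibitem{trex} E. van den Berg, Z. K. Minev and K. Temme. Model-free readout-error mitigation for quantum expectation values. arXiv:2012.09738, 2020.

\bibitem{artin} E. Artin. \emph{Geometric Algebra}, Chapter III. Interscience, 1957.

\bibitem{ag} S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328, 2004.

\bibitem{ks} R. Koenig and J. A. Smolin. How to efficiently select an arbitrary Clifford group element. \emph{J. Math. Phys.} 55, 122202, 2014.

\bibitem{gks} V. Gorini, A. Kossakowski and E. C. G. Sudarshan. Completely positive dynamical semigroups of $N$-level systems. \emph{J. Math. Phys.} 17, 821, 1976.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30, 1963.

\end{thebibliography}

\appendix

\chapter{Error and Complexity Analysis}\label{ch:app}

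\section{Chi Matrix Learning}

\begin{proof}[Proof of Proposition~\ref{prop:channel}]
At most $\eta^{-2}$ labels have $\xi_{aa}\ge\eta^2$. By Lemma~\ref{lem:flip}, each of them is missing from $A$ with probability at most $2e^{-N\eta^2}$. If none is missing, every entry outside $E$ satisfies $|\xi_{ab}|\le\sqrt{\xi_{aa}\xi_{bb}}<\eta$, so reporting zero is accurate enough.

Now condition on $E$. Hoeffding's inequality \cite{hoeffding} says that an average of $N$ independent variables in $[-2,2]$ differs from its mean by more than $s$ with probability at most $2e^{-Ns^2/8}$. By Lemma~\ref{lem:est}, we may apply it with $s=\eta/\sqrt2$ to the real and imaginary parts of each $W_{ab}$. Some entry in $E$ therefore has error above $\eta$ with probability at most $4|E|e^{-N\eta^2/16}$. This proves the claim for a supplied set.

For the set built by the algorithm, $|E|\le N^4$. The total failure probability is at most
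\[
2\eta^{-2}e^{-N\eta^2}+4N^4e^{-N\eta^2/16},
\]
which is at most $\delta$ when $N=\lceil K\eta^{-2}\ln\frac1{\eta\delta}\rceil$ for a large absolute constant $K$.

Finally, the algorithm evaluates $N|E|$ numbers $W_{ab}$. In \eqref{eq:off}, one finds $q$ and $r$ by conjugating $P_{a+b}$ by $C^\dagger$, separating its $Z$ and $X$ parts, and conjugating them back. The signs and phases in \eqref{eq:diag} and \eqref{eq:off} take a constant number of further Pauli operations. By Fact~\ref{fact:clifford}, each evaluation takes time $\mathrm{poly}(n)$.
\end{proof}

\section{SPAM-Robust Learning}

\begin{proof}[Proof of Proposition~\ref{prop:spam}]
Suppose that both runs of Algorithm~\ref{alg:channel} succeed, which has probability at least $1-\delta$. By \eqref{eq:reduction}, $|\hat\kappa-\kappa|\le d^2\eta/(d^2-1)\le2\eta$. Since $\kappa\ge c$ and $\eta=c^2\epsilon^2/(64\Lambda^2)\le c/64$, we have $\hat\kappa\ge c/2$.

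Write $\chi'=\chi(\cL_\alpha)$. The map $\kappa\cL_\alpha=\cD_\beta\cL\cD_\alpha$ has diamond norm at most $\Lambda$, so $|\chi'_{ab}|\le\Lambda/c$ by Lemma~\ref{lem:inversion}. The same lemma and \eqref{eq:reduction} give
\begin{align*}
\hat\kappa\,|\hat\chi_{ab}-\chi'_{ab}|
&\le\left|\frac{\hat\xi^{(t)}_{ab}-\hat\xi^{(0)}_{ab}}t-\kappa\chi'_{ab}\right|+|\kappa-\hat\kappa|\,|\chi'_{ab}|\\
&\le\frac{2\eta}t+\frac{t\Lambda^2}2+\frac{2\eta\Lambda}c
=\frac{c\epsilon}8+\frac{c\epsilon}8+\frac{c\epsilon^2}{32\Lambda}
\le\frac{c\epsilon}2.
\end{align*}
Hence $|\hat\chi_{ab}-\chi'_{ab}|\le\epsilon$.

The algorithm performs $4N$ experiments at time $0$ and $4N$ at time $t$, so $T=4Nt$. All the resource bounds follow from Proposition~\ref{prop:channel} and $t/\eta^2=1024\,\Lambda^2/(c\epsilon)^3$.
\end{proof}

\end{document}
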